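# Mixing Common and Unique Files in Coded Caching with Heterogeneous User Profiles: The Many-User Rate of Linear Placement to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded caching with heterogeneous user profiles, $G$ classes of users share $N_c$ common files, each class has $N_u$ unique files, and every cache can hold $M$ files. The known schemes for this model cache file segments in plain form. Their peak rates have been compared with the optimum up to multiplicative factors, and lower bounds on the uniform-average rate were left open.

This paper proposes a scheme that caches XORs of common and unique segments, and proves a lower bound for all linear placements with arbitrary delivery. Fix $\mu=N_c/N_u$ and $m=M/N_u\in(0,1)$. Let the number of users per class tend to infinity, with at least as many files of each kind as users, and then let $G$ grow. The optimal peak and uniform-average rates are then $G(1/m-1)+2\sqrt{\mu G}+O(G^{1/3})$ under linear placement, and $G(1/m-1)+\frac2m\sqrt{\mu G}+O(1)$ under uncoded placement. The gain also appears at fixed $G$, however large the library. With 50 classes, $\mu=1$, $m=0.55$ and many users, every uncoded placement needs at least 9% more rate than the new scheme.

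## I. Introduction

A server can lower its busy-hour traffic by storing content at its users in advance. Maddah-Ali and Niesen [1] showed that a suitable placement also lets one coded transmission serve many different requests. When every user may request every file and files outnumber users, their scheme is optimal among uncoded placements [2], [3] and within a factor of about two of any scheme [4].

Real audiences have different interests. Wang and Peleato [5] modeled this with classes of users that share some files and keep others to themselves. They proposed three schemes with uncoded placement, whose average rates were studied in [6]. Zhang, Wang, Aggarwal and Peleato [7] compared the peak rates of these schemes with a cut-set bound. For $K$ users and restricted cache sizes they obtained gaps of $8$, $8+8K/G$ and $8K/G$. They also observed that the scheme which separates common from unique files scales best with the number of classes, and they left lower bounds on the uniform-average rate for future work. Brunero and Elia [8] then proved that this split scheme has a peak rate within a factor of 2 of the best uncoded placement. Two-user systems with overlapping demand sets are treated in [9], [10].

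Coding across files in the caches is known to help when files are few relative to users [11], [12]. It also helps with unequal cache sizes, by an amount that decreases with the number of files [13]. In contrast, coding across libraries is useless when they have equally many files and every user requests one file from each [14]. Converses that exploit the structure of a coded placement are known for linear codes with three users and three files [15] and for row-wise placements [16]. This paper shows that, with user classes, coding across files gives a gain that survives for arbitrarily large libraries.

The contributions are:

1. a scheme, valid for any number of users, in which one cache symbol serves both the common and the unique files;
2. a lower bound on the peak and uniform-average rates of every linear placement, with arbitrary delivery, for many users per class and $M\le N_u$;
3. a lower bound for uncoded placement in the same regime;
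4. the first two terms of both optimal many-user rates as $G$ grows, for fixed $N_c/N_u$ and fixed $M/N_u<1$.

In this last regime, the split scheme is optimal among uncoded placements up to an additive constant. The new scheme divides the cost of the common files by $N_u/M$, and no linear placement does better to this order.

Section II gives the model, Section III the scheme and Section IV the lower bounds. Section V compares them, Section VI gives numerical examples and Section VII concludes.

## II. Background

### A. System Model

We use the model of [7]. A server reaches $K=GL$ users over an error-free broadcast link. The users form $G\ge2$ classes of size $L$. There are $N_c$ common files and $N_u$ unique files per class, with $K\le\min(N_c,N_u)$. The files are independent, and each consists of $F$ uniform symbols from a finite field.

Each user caches $MF$ symbols and then requests a common file or a unique file of its own class. For a demand vector $\vec d$, the server sends a function $X$ of the library of length $R_{\vec d}F$. Each user must recover its file exactly from $X$ and its cache. We write
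$$\mu=N_c/N_u,\qquad m=M/N_u,\qquad x^+=\max(x,0),$$
and assume $0<m\le1$ throughout.

**Definition 1.** The *peak rate* is $\max_{\vec d}R_{\vec d}$. The *uniform-average rate* is the mean of $R_{\vec d}$ when the users choose independently and uniformly among their $N_c+N_u$ files.

**Definition 2.** A placement is *uncoded* if every cache holds a subset of the library symbols. It is *linear* if every cache is a linear function of the whole library.

In both cases a user may cache files of other classes, and the delivery may be nonlinear. Optimal rates are infima over all fields and all $F$.

**Definition 3.** In the *many-user limit*, $G,\mu,m$ are fixed and $L\to\infty$, with $N_c,N_u\ge K$ growing at any speed. We let $R_{\rm lin}$ denote any limit point of the optimal peak rate, or of the optimal uniform-average rate, under linear placement. We define $R_{\rm unc}$ likewise for uncoded placement.

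Our upper bounds hold for the peak rate at every $L$, and our lower bounds hold for the uniform-average rate. They therefore cover all these limit points.

### B. Existing Schemes

When each user caches a fraction $p$ of the library, the scheme of [1] (MN's scheme, with memory sharing) has rate at most $1/p-1$ for any number of users [4]. The rate tends to this value as the number of distinct requests grows [3].

Scheme 1 of [7] applies MN's scheme to all files and users, and Scheme 3 applies it to each class separately. Their many-user peak rates are
$$R^{(1)}=\frac{G+\mu}{m}-1,\qquad R^{(3)}=G\Big(\frac{1+\mu}{m}-1\Big).\tag{1}$$
Scheme 2 (split) applies it once to the common files and once to the unique files of each class. Minimizing $(1/p-1)+G(1/q-1)$ subject to $\mu p+q=m$ gives, for $\mu G\ge1$,
$$R^{(2)}=G\Big(\frac1m-1\Big)+\frac2m\sqrt{\mu G}+\frac\mu m-1.\tag{2}$$

## III. Proposed Scheme

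Scheme 2 sends one stream for the common files and one for each class. Every user has the side information to decode two of these streams, but only one of them carries anything for it.

Our Scheme 4 (mixed) puts the idle stream to work. Some cache symbols hold the sum of a common bit and a unique bit. To cancel interference from one library with these sums, a user needs the matching combination from the other library. We call this combination a *key* and send it in the idle stream. Keys interfere with other users, who then need further keys, and the delivery below closes this recursion.

The scheme is binary. Its parameters are an integer $J\ge\mu$ and positive rationals $p,q,\xi,f,R_c,R_u$. They must satisfy $f\le1$, $q+J(p+\xi)\le1$ and
$$(p+\xi)(R_c+f)\ge f,\qquad (q+J\xi)(R_u+1)\ge1,\tag{3}$$
$$qR_u\ge\xi(R_c+f),\qquad pR_c\ge\xi(R_u+1),\tag{4}$$
$$\delta:=m-(q+J\xi+\mu fp)>0.\tag{5}$$
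We take $F$ so that all lengths below are integers.

### A. Placement

The last $(1-f)F$ bits of the common files are placed and delivered by MN's scheme, using memory $\delta N_u$.

Write the unique files of class $g$ end to end in a row $U_g$ with $N_uF$ positions. Write the first $fF$ bits of the common files end to end in $J$ rows $C_1,\dots,C_J$ of the same length. Each row takes at most $N_u$ files and is padded with zeros.

Every position $i$ has a *status* at every user. For a user of class $g$, the status determines what is cached:

| Status | Weight $\pi$ | Cached bit |
|---|---|---|
| $\mathsf P_j$ | $p-\xi R_u/R_c$ | $C_j[i]$ |
| $\mathsf P'_j$ | $\xi R_u/R_c$ | $C_j[i]$ |
| $\mathsf Q$ | $q-\xi R_c/R_u$ | $U_g[i]$ |
| $\mathsf Q'$ | $\xi R_c/R_u$ | $U_g[i]$ |
| $\mathsf S_j$ | $\xi$ | $C_j[i]\oplus U_g[i]$ |
| $\mathsf O$ | $1-q-J(p+\xi)$ | none |

Here $j$ ranges over $1,\dots,J$. The weights sum to one and are nonnegative by the constraints above.

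Status vectors $\omega=(\omega_1,\dots,\omega_K)$ are assigned to positions periodically, with a period dividing $F$ and $fF$, so that $\omega$ has frequency $\pi(\omega)=\prod_k\pi(\omega_k)$. This product form is borrowed from decentralized caching [17]. Plain padding zeros are not stored, so the rows use memory $(q+J\xi)N_u+fpN_c$. By (5), the total memory is $M$.

### B. Delivery

For each user $k$ the server forms lists $v_k(\omega)$ of positions. Fix the statuses $\omega_{-k}$ of the other users, and consider the positions of the file requested by $k$ that have those statuses. They are distributed as follows, and unused entries are left blank.

*User $k$ requests a common file in row $j$.*

- Positions whose status at $k$ is not in $\{\mathsf P_j,\mathsf P'_j,\mathsf S_j\}$ go into the lists $v_k(\omega)$ with $\omega_k$ in that set. These lists have length $R_c\pi(\omega)F$ and *target row* $C_j$.
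- Positions with status $\mathsf S_j$ at $k$ go into the list with $\omega_k=\mathsf Q$. It has length $R_u\pi(\omega)F$ and target row $U_g$, where $g$ is the class of $k$.

*User $k$ requests a unique file of its class $g$.*

- Positions whose status at $k$ is not in $\{\mathsf Q,\mathsf Q',\mathsf S_1,\dots,\mathsf S_J\}$ go into the lists with $\omega_k$ in that set. These have length $R_u\pi(\omega)F$ and target row $U_g$.
- For each $j$, positions with status $\mathsf S_j$ at $k$ go into the list with $\omega_k=\mathsf P_j$. It has length $R_c\pi(\omega)F$ and target row $C_j$.

There are no other lists. In the order given, the positions fit because
$$f(1-p-\xi)\le R_c(p+\xi),\quad f\xi\le qR_u-\xi R_c,\quad 1-q-J\xi\le R_u(q+J\xi),\quad \xi\le pR_c-\xi R_u,$$
and these are exactly (3) and (4).

A user requesting a common file in row $j$ *permits the substitution* $\mathsf Q'\to\mathsf S_j$ in its own coordinate. A user requesting a unique file permits $\mathsf P'_j\to\mathsf S_j$ for every $j$. No user has a list at a status from which it permits a substitution.

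Let $\mathcal T_\ell(\omega)$ be the collection of all lists $v_k(\omega')$ *of length exactly $\ell$*, indexed by the pairs $(k,\omega')$ such that $\omega'$ arises from $\omega$ by permitted substitutions at a possibly empty set of users other than $k$. For a row $W$ and a list $v$, let $W[v]$ be the vector of bits of $W$ at the listed positions, with zeros at blanks. Let $W[\mathcal T]$ be the XOR of $W[v]$ over $v\in\mathcal T$. For all $\omega$, $j$ and $g$, the server sends
$$C_j\big[\mathcal T_{R_c\pi(\omega)F}(\omega)\big]\qquad\text{and}\qquad U_g\big[\mathcal T_{R_u\pi(\omega)F}(\omega)\big].\tag{6}$$

### C. Peak Rate

**Theorem 1.** For every $L$ and all parameters satisfying the constraints above, Scheme 4 achieves a peak rate of at most
$$R^{(4)}=GR_u+JR_c+\Big(\frac{\mu(1-f)^2}{\delta}-(1-f)\Big)^+.\tag{7}$$

*Proof.* The messages (6) have total length $(JR_c+GR_u)F$. The last term of (7) bounds the rate of MN's scheme on the remaining parts of the common files. It remains to check decoding.

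Fix a user $k$ of class $g$. Let $\mathcal I_\ell(\omega)$ consist of the lists in $\mathcal T_\ell(\omega)$ that belong to other users. Take a list $v_k(\omega)$ with length $\ell$ and target row $W$. The vector $W[\mathcal T_\ell(\omega)]$ is transmitted. User $k$ permits no substitution at $\omega_k$, so every position in $\mathcal I_\ell(\omega)$ has status $\omega_k$ at $k$.

We claim that $k$ can compute $W[\mathcal I_\ell(\omega)]$. If $\omega_k$ is not an $\mathsf S$ status, all these bits are cached in plain form.

Suppose that $\omega_k=\mathsf S_j$. Obtain $\hat\omega$ from $\omega$ by changing coordinate $k$ to $\mathsf Q'$ if $k$ requests a common file, and to $\mathsf P'_j$ otherwise. Let $\hat W$ be the member of $\{C_j,U_g\}$ other than $W$. The weights satisfy
$$R_u\pi(\mathsf Q')=R_c\pi(\mathsf S_j),\qquad R_c\pi(\mathsf P'_j)=R_u\pi(\mathsf S_j).$$
Hence, in both cases, $\hat W[\mathcal T_\ell(\hat\omega)]$ is one of the messages (6), with the same $\ell$.

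The collection $\mathcal T_\ell(\hat\omega)$ contains no list of user $k$. Its lists that use the substitution at $k$ form exactly $\mathcal I_\ell(\omega)$. All positions in its other lists have status $\hat\omega_k$ at $k$, where $k$ caches $\hat W$ in plain form. Thus $k$ obtains the key $\hat W[\mathcal I_\ell(\omega)]$. Its cached sums give $(W\oplus\hat W)[\mathcal I_\ell(\omega)]$, and the claim follows.

After this cancellation, $k$ holds $W[v_k(\omega)]$ plus some vectors $W[v_k(\omega')]$. Each such $\omega'$ has $\omega'_k=\omega_k$, hence the same target row, and has more $\mathsf S$ entries than $\omega$. By downward induction on the number of $\mathsf S$ entries, $k$ learns the target row on each of its lists.

Every requested bit in the rows is now cached in plain form, delivered directly, or cached in a sum whose other term was delivered. ∎

## IV. Lower Bounds

### A. Linear Placement

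**Theorem 2.** For $G\ge2$, $\mu>0$ and $0<m\le1$, the many-user rate under linear placement satisfies
$$R_{\rm lin}\ge G\Big(\frac1m-1\Big)+2\sqrt{\mu G}-4\mu-1.\tag{8}$$

The proof sorts the library by how heavily it is cached. Requests for unique files force part of the message to describe the lightly cached layers. That part is of limited use to users requesting common files, and the rest of the message must make up the difference.

A linear map over a finite field is linear over the prime subfield, so we may assume that the field is prime. We identify a linear function of the library with the subspace of linear forms that it determines. Entropies are measured in files, so that $H(Y)=\dim(Y)/F$. For subspaces $Y\subseteq Y'$ and $Z$,
$$I(Y';Z|Y)=H(Y'\cap Z)-H(Y\cap Z).$$
Let $V$ be the whole library, $C$ the common files, $U_g$ the unique files of class $g$, and $U=\sum_gU_g$. Let $Z_k$ be the cache of user $k$ and $W_k$ its requested file. Entropies are computed for fixed demands, and $\mathbb E$ averages over demands and choices of users.

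For a set $A$ of $s$ users, a subspace $B$ and $\lambda\ge0$, let $Y_\lambda=Y_\lambda(A,B)$ be the largest maximizer of
$$\Phi_{A,\lambda}(Y)=\frac1s\sum_{k\in A}H(Y\cap Z_k)-\lambda H(Y)\qquad\text{over subspaces }Y\supseteq B.\tag{9}$$
This is a filtration of Harder–Narasimhan type [18].

**Lemma 1.**

(a) The subspace $Y_\lambda$ is well defined, grows with $B$ and shrinks with $\lambda$. Moreover, $Y_0=V$ and $Y_\lambda=B$ for $\lambda>1$. If $A'$ is obtained from $A$ by replacing one user, then $Y_{\lambda+1/s}(A',B)\subseteq Y_\lambda(A,B)$.

(b) For every function $T$ of the library, there is a measure $\nu_T$ on $[0,1]$ with $\nu_T([0,\lambda))=H(T|Y_\lambda)$ for all $\lambda$, and
$$\frac1s\sum_{k\in A}I(T;Z_k|Y_\lambda)\le\int_{[0,\lambda)}x\,d\nu_T(x).\tag{10}$$
Equality holds for $T=V$. Also, $\nu_T\le\nu_V$.

*Proof.* See the Appendix. ∎

From now on $s=n^2$, where $n$ is a multiple of $G$. A set of users is *balanced* if it has $s/G$ users in each class.

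**Lemma 2.** Fix a balanced set $A$ and a subspace $B_0$. Let the demands be random, and let the users in $A$ choose their files independently in one of two ways:

- all uniformly among the common files, in which case $(\Lambda,N',\theta)=(C,N_c,1)$;
- all uniformly among their own unique files, in which case $(\Lambda,N',\theta)=(U,N_u,1/G)$.

Let $Y_\lambda$ and $\nu_\Lambda$ refer to $A$ and $B=B_0+\sum_{k\in A}W_k$. Then, for every $\beta>0$,
$$\Big(1+\frac{2\beta}n\Big)\mathbb EH(X|B_0)\ge\mathbb E\Big[\beta\int_0^{1/\beta}\!H(X|Y_\lambda)\,d\lambda+\frac1{N'}\int(\theta-x)^+\min\Big(\beta,\frac1x\Big)d\nu_\Lambda\Big].\tag{11}$$

*Proof.* For $D\subseteq A$, put $Y^D_\lambda=Y_\lambda(A,B_0+\sum_{k\in D}W_k)$. For $k\in D$, write $Y^-=Y_\lambda^{D\setminus\{k\}}$ and $Y^+=Y^D_\lambda$. Then $Y^-\subseteq Y^+\subseteq Y_\lambda$ and $W_k\subseteq Y^+$. Since user $k$ decodes its file,
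$$H(W_k|Z_k,Y^-)\le I(X;Y^+,Z_k|Y^-)=H(X|Y^-)-H(X|Y^+)+I(X;Z_k|Y^+).\tag{12}$$

Independently of the demands, choose $h$ uniformly from $\{s-n+1,\dots,s\}$, then $D$ uniformly among the $h$-subsets of $A$, and then $k$ uniformly from $D$. Put $R_0=\mathbb EH(X|B_0)$ and $r(\lambda)=\mathbb EH(X|Y^D_\lambda)$. We average (12).

The set $D\setminus\{k\}$ is a uniform $(h-1)$-subset. The difference $H(X|Y^-)-H(X|Y^+)$ therefore telescopes over $h$, and its mean is at most $R_0/n$.

Each $I(X;Z_k|Y^D_\lambda)$ lies between $0$ and $H(X|B_0)$, and $1-h/s\le1/n$. Averaging it over $D$ instead of $A$ thus adds at most $R_0/n$ to the mean. By (10) and integration by parts, its mean over $A$ is at most $\lambda r(\lambda)-\int_0^\lambda r$.

For the left side, let $\Lambda_k$ be the set of $N'$ files from which $k$ chooses. The subspace $Y^-$ does not depend on this choice. By subadditivity and $Y^-\subseteq Y_\lambda$, the left side has mean at least
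$$u(\lambda):=\frac1{N'}\,\mathbb E\,\frac1s\sum_{k\in A}H(\Lambda_k|Z_k,Y_\lambda).$$
Hence $u(\lambda)\le2R_0/n+\lambda r(\lambda)-\int_0^\lambda r$.

Divide by $\lambda^2$ and integrate over $\lambda\ge1/\beta$. The function $\lambda^{-1}\int_0^\lambda r$ is at most $R_0$ and has derivative $(\lambda r-\int_0^\lambda r)/\lambda^2$ almost everywhere. Therefore
$$\Big(1+\frac{2\beta}n\Big)R_0\ge\beta\int_0^{1/\beta}r(\lambda)\,d\lambda+\int_{1/\beta}^\infty\frac{u(\lambda)}{\lambda^2}\,d\lambda.\tag{13}$$

Now $r(\lambda)\ge\mathbb EH(X|Y_\lambda)$. Since $A$ is balanced, (10) with $T=\Lambda$ gives
$$\frac1s\sum_kH(\Lambda_k|Z_k,Y_\lambda)\ge\theta H(\Lambda|Y_\lambda)-\frac1s\sum_kI(\Lambda;Z_k|Y_\lambda)\ge\int_{[0,\lambda)}(\theta-x)\,d\nu_\Lambda.$$
The left side is nondecreasing in $\lambda$. Applying this inequality at $\min(\lambda,\theta)$ therefore replaces $\theta-x$ by $(\theta-x)^+$. Substituting into (13) and exchanging the integrals gives (11). ∎

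*Proof of Theorem 2.* Take a sequence of schemes with linear placement and $L\to\infty$. We may assume that their uniform-average rates are bounded.

Fix $n$. With probability tending to one, every class has at least $s/G$ requests of each kind. Condition on this event, and let $\bar R$ be the conditional mean rate. It suffices to bound $\bar R$.

Choose uniformly a balanced set $A_c$ of users requesting common files and a balanced set $A_u$ of users requesting unique files. By symmetry, $(A_c,A_u)$ is uniform among pairs of disjoint balanced sets. Given the pair, its users' files are independent and uniform within their kind. Put $\kappa=1/m$, and let $\varepsilon$ denote any term of order $1/n+s/N_u$.

*Step 1: unique requests.* For all $x\ge0$,
$$\Big(\frac1G-x\Big)^+\min\Big(2\kappa G,\frac1x\Big)\ge2\kappa-1-G\kappa^2x.$$
This is immediate for $x\le1/(2\kappa G)$, and otherwise follows from $1/(Gx)+G\kappa^2x\ge2\kappa$.

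Apply Lemma 2 to $A_u$ with $\beta=2\kappa G$, and drop the first term on the right. The measure $\nu_U$ has mass $H(U|B)\ge H(U|B_0)-s$. By Lemma 1(b),
$$\int x\,d\nu_U\le\int x\,d\nu_V=\frac1s\sum_{k\in A_u}H(Z_k|B)\le\frac1s\sum_{k\in A_u}H(Z_k|B_0).$$
We may first condition on $A_c$, $A_u$ and the requests of $A_c$. So, for any $B_0$ determined by them,
$$N_u\,\mathbb EH(X|B_0)\ge(2\kappa-1)\,\mathbb EH(U|B_0)-G\kappa^2\,\mathbb E\frac1s\sum_{k\in A_u}H(Z_k|B_0)-\varepsilon N_u.\tag{14}$$

Taking $B_0=0$ gives $\bar R\ge G(\kappa-1)-\varepsilon$. This proves (8) when $G\le4\mu$, so assume that $G>4\mu$.

*Step 2: comparing the two sets of caches.* Let $B_c=\sum_{k\in A_c}W_k$. From here on, $Y_\lambda$ and the measures refer to $(A_c,B_c)$. Put
$$z(\lambda)=\mathbb E\frac1s\sum_{k\in A_c}H(Z_k|Y_\lambda)=\mathbb E\int_{[0,\lambda)}x\,d\nu_V.$$
Choose $k$ uniformly in $A_u$ and a classmate $k'$ uniformly in $A_c$. Let $A'$ be $A_c$ with $k'$ replaced by $k$. Since $B_c$ is independent of the chosen users, $(A',k,B_c)$ has the same law as $(A_c,k',B_c)$. Lemma 1(a) gives
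$$\mathbb EH(Z_k|Y_\lambda)\le\mathbb EH\big(Z_k\,\big|\,Y_{\lambda+1/s}(A',B_c)\big)=z(\lambda+1/s).\tag{15}$$
As $0\le z\le M$, the shift by $1/s$ changes the integral of $z$ over any bounded interval by at most $M/s$.

*Step 3: common requests.* Set
$$\beta=2\kappa\sqrt{\mu G},\qquad\gamma=G\kappa^2-\beta,\qquad\tau(x)=(1-\beta x)^+.$$
Since $G>4\mu$ and $\kappa\ge1$, we have $\beta\ge4\mu$ and $\gamma\ge0$.

Let $\nu'=\nu_V-\nu_C\ge0$. This measure has mass $GN_u$, and
$$\nu'([0,\lambda))=H(U|C,Y_\lambda)\le H(U|Y_\lambda).$$
The mass of $\nu_C$ lies between $N_c-s$ and $N_c$.

Apply Lemma 2 to $A_c$ with $B_0=0$. Bound $\mathbb EH(X|Y_\lambda)$ by (14) with $B_0=Y_\lambda$, and then use (15). Since $\beta\int_0^{1/\beta}\mathbf 1\{x<\lambda\}\,d\lambda=\tau(x)$, we get
$$N_u\bar R\ge\mathbb E\Big[(2\kappa-1)\!\int\!\tau\,d\nu'-G\kappa^2\!\int\! x\tau\,d\nu_V+\frac1\mu\int(1-x)\min\Big(\beta,\frac1x\Big)d\nu_C\Big]-\varepsilon N_u.$$
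Adding the nonpositive quantity $\gamma\,(\mathbb E\int x\,d\nu_V-M)$ to the right side yields
$$N_u\bar R\ge\mathbb E\Big[\int\phi_u\,d\nu'+\frac1\mu\int\phi_c\,d\nu_C\Big]-\gamma M-\varepsilon N_u,\tag{16}$$
where
$$\phi_u=(2\kappa-1)\tau+(\gamma-G\kappa^2\tau)x,\qquad\phi_c=(1-x)\min(\beta,1/x)+\mu(\gamma-G\kappa^2\tau)x.$$

*Step 4: pointwise bounds.* For $x\le1/\beta$ we have $\gamma-G\kappa^2\tau=\beta(G\kappa^2x-1)$, so
$$\phi_u=2\kappa-1+\beta(G\kappa^2x^2-2\kappa x)\ge2\kappa-1-\beta/G,$$
$$\phi_c=\beta\big(1-(1+\mu)x+\mu G\kappa^2x^2\big)\ge\beta-\mu-1.$$
For $x>1/\beta$ we have $\phi_u=\gamma x\ge\phi_u(1/\beta)$, and
$$\phi_c=\frac1x-1+\mu\gamma x\ge2\sqrt{\mu\gamma}-1=\sqrt{\beta(\beta-4\mu)}-1\ge\beta-4\mu-1.$$
Substituting into (16),
$$\bar R\ge G(2\kappa-1)-\beta+(\beta-4\mu-1)-(G\kappa^2-\beta)m-\varepsilon=G(\kappa-1)+\beta m-4\mu-1-\varepsilon.$$
Letting $L\to\infty$ and then $n\to\infty$ proves (8). ∎

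### B. Uncoded Placement

A factor of 2 as in [8] is too coarse to separate Scheme 4 from uncoded placements, so we need a sharper bound.

**Theorem 3.** Let $\varphi(p)=\sum_{i=1}^{G-1}(1-p)^i$. For $G\ge2$, $\mu>0$ and $0<m\le1$, the many-user rate under uncoded placement satisfies
$$R_{\rm unc}\ge\min_{0\le p\le1,\ \mu p<m}\Big[\varphi(p)+(G-1)\Big(\frac1{m-\mu p}-1\Big)\Big].\tag{17}$$

*Proof.* We use the acyclic bound of [2], [3]. If users $k_1,k_2,\dots$ request distinct files, it states that $R_{\vec d}$ is at least the sum over $i$ of the fraction of $W_{k_i}$ cached by none of $k_1,\dots,k_i$.

Fix $n$, and condition on every class having at least $G+n$ requests of each kind. Choose a class $h$ uniformly, and list $G-1$ of its users that request common files. Then list $n$ users that request unique files, drawing the class of each independently and uniformly from the other $G-1$ classes. Within a class, eligible users are drawn uniformly without replacement.

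By symmetry, the listed users of each class form a uniform sample of that class. As $L\to\infty$, we may treat them as drawn with replacement and ignore repeated files. The cost is $o(1)$, uniformly over placements.

For a library symbol, let $y_g$ be the fraction of class $g$ that caches it, and let $t=\sum_gy_g$. Let $p$ be the mean of $t/G$ over common symbols and $q$ the mean of $t$ over unique symbols. The memory constraint gives $\mu p+q\le m$.

The first $G-1$ users contribute the mean of $\varphi(y_h)$, which is at least $\varphi(p)$ by convexity.

Given $h\ne g$, the unique files of class $g$ contribute the mean over their symbols of
$$\frac{(1-y_h)^{G-1}(1-y_g)}{G-1}\sum_{i=0}^{n-1}\Big(1-\frac{t-y_h}{G-1}\Big)^i\ge(1-y_h)^{G-1}(1-y_g)\,\psi_n(t),$$
where $\psi_n(t)=\frac1{G-1}\sum_{i=0}^{n-1}\big((1-\frac t{G-1})^+\big)^i$. By Bernoulli's inequality,
$$\frac{1-y_g}G\sum_{h\ne g}(1-y_h)^{G-1}\ge\frac{G-1}G(1-y_g)(1-t+y_g)\ge\frac{G-1}G(1-t),$$
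and the left side is also nonnegative.

The function $\chi_n(t)=(1-t)^+\psi_n(t)$ is convex and nonincreasing, because both factors are nonnegative, convex and nonincreasing. Summing over $g$, the unique requests therefore contribute at least $(G-1)\chi_n(q)\ge(G-1)\chi_n(m-\mu p)$.

Thus $R_{\rm unc}\ge\min_p[\varphi(p)+(G-1)\chi_n(m-\mu p)]$ for every $n$. On $[0,1]$, the continuous functions $\chi_n(t)$ increase to $1/t-1$. Since $p$ ranges over a compact interval, the minima converge to (17). ∎

## V. Results

In this section, $O(\cdot)$ refers to $G\to\infty$ with $\mu$ and $m$ fixed.

### A. Choosing the Parameters of Scheme 4

**Theorem 4.** For fixed $\mu>0$ and $0<m<1$, and for large $G$, the parameters of Scheme 4 can be chosen independently of $L$ so that
$$R^{(4)}=G\Big(\frac1m-1\Big)+2\sqrt{\mu G}+O(G^{1/3}).$$

*Proof.* Let $J=\lceil\mu\rceil$ and $\xi=1/\lceil G^{1/3}\rceil$. Choose a rational $a=m-m^2\sqrt{\mu/G}+O(1/G)$, and set
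$$q=a-J\xi,\quad R_u=\frac1a-1,\quad f=qR_u,\quad R_c=f\Big(\frac1\xi-1\Big),\quad p=\frac{\xi}{aR_c}.$$
Then $\xi(R_c+f)=f$ and $a(R_u+1)=1$, so (3) and (4) hold. Moreover,
$$f=1-m+O(G^{-1/3}),\quad R_c=\Theta(G^{1/3}),\quad p=O(G^{-2/3}),\quad\delta=m^2\sqrt{\mu/G}\,\big(1+O(G^{-1/6})\big).$$
The remaining constraints therefore hold for large $G$.

In (7), the first term is $G(1/m-1)+\sqrt{\mu G}+O(1)$ and the second is $O(G^{1/3})$. The third is $\sqrt{\mu G}\,(1+O(G^{-1/6}))$. ∎

### B. Rate Comparison

**Theorem 5.** For fixed $\mu>0$ and $0<m<1$, the optimal many-user rates, peak or uniform-average, satisfy
$$R_{\rm lin}=G\Big(\frac1m-1\Big)+2\sqrt{\mu G}+O(G^{1/3}),\tag{18}$$
$$R_{\rm unc}=G\Big(\frac1m-1\Big)+\frac2m\sqrt{\mu G}+O(1).\tag{19}$$

*Proof.* Theorems 1, 2 and 4 give (18), and (2) gives the upper bound in (19).

For the lower bound, use $1/(m-\mu p)\ge1/m+\mu p/m^2$ in (17). It then suffices to show that
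$$\varphi(p)+\frac{(G-1)\mu p}{m^2}\ge\frac2m\sqrt{\mu G}-O(1)\qquad\text{for all }p\in[0,1].$$
For $p\ge G^{-2/3}$ we have $\varphi(p)=1/p-1-(1-p)^G/p=1/p-1-o(1)$, and the inequality of arithmetic and geometric means applies. For smaller $p$ we have $\varphi(p)\ge\varphi(G^{-2/3})=G^{2/3}-O(1)$, which suffices for large $G$. ∎

The term $G(1/m-1)$ is the many-user rate at which MN's scheme would serve the classes if there were no common files. The excess over it measures the cost of those files.

**Corollary 1.** For fixed $\mu>0$ and $0<m<1$,
$$\lim_{G\to\infty}\frac{R_{\rm unc}-G(1/m-1)}{R_{\rm lin}-G(1/m-1)}=\frac{N_u}{M}.$$

This ratio is arbitrarily large for small caches. When $M=N_u$, the cache size used in [7] to study the effect of adding classes, little can be gained.

**Corollary 2.** If $M=N_u$ and $\mu G\ge1$, then $R^{(2)}\le R_{\rm lin}+5\mu$.

*Proof.* Subtract (8) from (2) with $m=1$. ∎

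## VI. Numerical Examples

Table I evaluates the formulas for $N_c=N_u$, the ratio used in the simulations of [7]. Scheme 4 uses $J=1$, $R_u=1$ and the following values of $(\xi,q,p,f,R_c)$, which satisfy all the constraints:

- $(0.1,\ 0.4,\ 0.06,\ 0.64,\ 3.36)$ for $G=16$;
- $(1/12,\ 5/12,\ 1/24,\ 5/8,\ 35/8)$ for $G=50$.

**Table I. Many-user rates for $N_c=N_u$.**

| | $G=16$, $m=0.58$ | $G=50$, $m=0.55$ |
|---|---|---|
| Scheme 1 | 28.31 | 91.73 |
| Scheme 2 | 26.10 | 67.44 |
| Scheme 3 | 39.17 | 131.82 |
| Any uncoded placement, by (17) | $>23.1$ | $>65.7$ |
| **Scheme 4, by (7)** | **22.12** | **59.87** |
| Any linear placement, by (8) | $>14.5$ | $>50.0$ |

The uncoded entries can be checked from three values of the convex function in (17).

- For $G=16$, it equals $23.224$, $23.208$ and $23.266$ at $p=0.07$, $0.08$ and $0.09$.
- For $G=50$, it equals $65.911$, $65.881$ and $65.990$ at $p=0.06$, $0.065$ and $0.07$.

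In each case the points are equally spaced and the middle value is the smallest. By convexity, the minimum is at least the middle value minus the larger of the two differences.

With 16 classes, Scheme 4 is 15% below the best of the three earlier schemes. With 50 classes, every uncoded placement needs at least 9% more rate than Scheme 4. Neither comparison depends on how fast the library grows relative to the number of users. At these values of $G$, a sizeable gap remains between Scheme 4 and the bound (8).

## VII. Conclusion

Caching sums of common and unique segments lowers the rate of coded caching with heterogeneous user profiles, even for arbitrarily large libraries. With many users per class, and with $N_c/N_u$ and $M/N_u<1$ fixed, we determined the terms of order $G$ and $\sqrt G$ in the optimal peak and uniform-average rates. The split scheme attains them for uncoded placement, and the mixed scheme attains them for linear placement.

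The lower bounds are asymptotic in the class size and do not cover nonlinear placement. The $O(G^{1/3})$ term in (18) remains undetermined. Scheme 4, as described, also needs a file size that is exponential in the number of users.

## Appendix

### A. An Entropy Inequality

The next lemma is an entropic form of the Brascamp–Lieb inequality for finite groups [19]. We include a proof by the known doubling argument [20], [21].

**Lemma 3.** Let $w$ be a random vector in a finite vector space over a prime field, and let $E$ be the space of linear forms on that space. For a subspace $S\subseteq E$, put $\Delta(S)=\dim S-H(S(w))$, with entropy measured in field symbols. Suppose that subspaces $S_1,\dots,S_s\subseteq E$ satisfy
$$\frac1s\sum_k\dim(S_k\cap S)\le x\dim S\qquad\text{for all subspaces }S\subseteq E.$$
Then $\frac1s\sum_k\Delta(S_k)\le x\,\Delta(E)$.

*Proof.* It suffices to treat a law that maximizes $\Psi(w)=xH(w)-\frac1s\sum_kH(S_k(w))$. Among the maximizers, choose one of largest entropy, and let $w'$ be an independent copy of $w$. The chain rule gives
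$$2H(w)=H(w+w')+H(w|w+w'),$$
$$2H(S_k(w))\ge H(S_k(w+w'))+H(S_k(w)|w+w').$$
Thus $2\Psi(w)$ is at most $\Psi(w+w')$ plus the mean of $\Psi$ over the conditional laws of $w$ given $w+w'$. It follows that $w+w'$ is also a maximizer.

By the choice of $w$, we get $I(w+w';w')=H(w+w')-H(w)=0$. The law of $w$ is therefore invariant under differences of its support points, so it is uniform on a coset of a subgroup. Over a prime field this subgroup is a subspace. If $S$ is its annihilator, then $\Delta(S_k)=\dim(S_k\cap S)$ and $\Delta(E)=\dim S$, and the hypothesis applies. ∎

### B. Proof of Lemma 1

(a) The map $Y\mapsto H(Y\cap Z_k)$ is supermodular on subspaces, and $H(Y)$ is modular. Each objective (9) is therefore supermodular.

Let $\Phi$ and $\Phi'$ be two such objectives with $\Phi'-\Phi$ nondecreasing under inclusion. Let $Y$ maximize $\Phi$ over subspaces containing $B$, and let $Y'$ maximize $\Phi'$ over subspaces containing $B'\supseteq B$. Since $Y\cap Y'\supseteq B$,
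$$\Phi'(Y+Y')-\Phi'(Y')\ge\Phi(Y+Y')-\Phi(Y')\ge\Phi(Y)-\Phi(Y\cap Y')\ge0.$$
So $Y+Y'$ also maximizes $\Phi'$. This gives the existence of a largest maximizer and its monotonicity in $B$ and $\lambda$.

If $A'$ is $A$ with $k'$ replaced by $k$, then
$$\Phi_{A,\lambda}(Y)-\Phi_{A',\lambda+1/s}(Y)=\tfrac1s\big[H(Y\cap Z_{k'})+H(Y|Z_k)\big]$$
is nondecreasing in $Y$, which gives the replacement property.

Finally, when $Y$ grows, the increase of $H(Y\cap Z_k)$ lies between zero and the increase of $H(Y)$. Hence $Y_0=V$, and $Y_\lambda=B$ for $\lambda>1$.

(b) The map $\lambda\mapsto Y_\lambda$ is a monotone step function. By continuity of (9) in $\lambda$, its one-sided limits at any point are maximizers at that point. Since $Y_\lambda$ is the largest maximizer, the map is left-continuous.

Let $V=E_0\supset E_1\supset\cdots$ be its values. The jump from $E_{i-1}$ to $E_i$ occurs at some $x_i\in[0,1]$, where both subspaces are maximizers. Give $\nu_T$ the mass $I(T;E_{i-1}|E_i)$ at $x_i$. Then $\nu_T([0,\lambda))=H(T|Y_\lambda)$ and $\nu_T\le\nu_V$.

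Optimality of $E_i$ at $x_i$ gives, for $E_i\subseteq S\subseteq E_{i-1}$,
$$\frac1s\sum_k\big[H(S\cap Z_k)-H(E_i\cap Z_k)\big]\le x_iH(S|E_i),\tag{20}$$
with equality at $S=E_{i-1}$.

Let $S_k$ be the image of $Z_k\cap E_{i-1}$ in $E_{i-1}/E_i$. By the modular law, $S_k\cap(S/E_i)$ has dimension $\dim(S\cap Z_k)-\dim(E_i\cap Z_k)$. So (20) is the hypothesis of Lemma 3 in this quotient.

Identify the quotient with a complement of $E_i$ in $E_{i-1}$, and let $w$ be the vector of values of that complement. Given the value of $E_i$, the vector $w$ is uniform, and knowing $Z_k\cap E_{i-1}$ is equivalent to knowing $S_k(w)$. Apply Lemma 3 to the law of $w$ given each value of $(T,E_i)$, and average. This yields
$$\frac1s\sum_kI(T;Z_k\cap E_{i-1}|E_i)\le x_i\,I(T;E_{i-1}|E_i).\tag{21}$$

Now let $Y_\lambda=E_b$, so that $x_1,\dots,x_b$ are the jumps in $[0,\lambda)$. By the chain rule,
$$I(T;Z_k|E_b)=\sum_{i\le b}I(T;Z_k\cap E_{i-1}\mid Z_k\cap E_i,\,E_b).$$
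The subspace $Z_k\cap E_{i-1}$ meets $E_i$ exactly in $Z_k\cap E_i$. It is therefore independent of $E_i$ given $(Z_k\cap E_i)+E_b$, which is a subspace of $E_i$. Hence the $i$th term is at most $I(T;Z_k\cap E_{i-1}|E_i)$, and summing (21) over $i\le b$ proves (10).

For $T=V$, equality follows by summing the equality case of (20) over $i\le b$. ∎
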